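\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\CAVI}{\mathsf{CAVI}}
\newcommand{\Sep}{\operatorname{Sep}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Suboptimality of CAVI beyond product measures]{Sharp suboptimality of Coordinate Ascent Variational Inference beyond product measures via chordal graphs and quasicrystals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coordinate Ascent Variational Inference (CAVI) finds the best product approximation of a log-concave measure, by a theorem of Arnese and Lacker. The same algorithm is used when product measures are replaced by measures that factorize over a graph $G$. For every $G$, we determine exactly what remains of the optimality of CAVI for Gaussian targets, granting the algorithm its best update order and its best product or Gaussian initialization. If $G$ is not chordal, no guarantee remains: the optimal relative entropy can stay bounded while that of every iterate exceeds $\frac12\log\kappa-O(1)$, where $\kappa$ is the condition number. If $G$ is chordal, the worst-case ratio of the two errors is an integer, the largest number of inclusion-minimal vertex cuts of an induced subgraph. For Markov chains of length $d$ it equals $d-2$. In the non-chordal case, the measures that outperform CAVI are built from a quasicrystal and the Galois automorphism of $\Q(\sqrt2)$. This use of arithmetic is not an artifact: for a rational target of the same form, we show that the optimal error diverges.
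\end{abstract}

\maketitle

\section{Introduction}

Given a probability measure $\rho$ and a family $\mathcal F$ of simpler measures, variational inference (VI) looks for the member of $\mathcal F$ with the least relative entropy:
\[
\inf_{\mu\in\mathcal F}H(\mu\,\|\,\rho).
\]
When $\mathcal F$ is the family of product measures, the standard method is Coordinate Ascent Variational Inference (CAVI). Arnese and Lacker \cite{AL} proved that it reaches the global optimum for log-concave $\rho$ under a growth condition, and does so exponentially fast if $\rho$ is strongly log-concave and $\log\rho$ has Lipschitz gradient.

That theorem has one hypothesis on the target and one on the family. This paper is about the second. Product measures discard all dependence between blocks, and the usual remedy, called structured VI \cite{SJ,Wie}, is to allow factors on overlapping groups of blocks, namely the cliques of a graph. The updates remain explicit. One may hope that log-concavity still leads them to the optimum, or at least to within a constant factor of it.

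We compute the best such factor for every graph, in the most favorable case of a Gaussian target. It is infinite unless the graph is chordal, and for chordal graphs it is given by a combinatorial formula. The obstruction is not slow convergence, nor an unlucky choice among Gaussian local minima. For a Gaussian target the updates produce Gaussian measures, and \emph{all} Gaussian members of the family can be far worse than certain measures with a discrete fine structure.

\subsection{Setting and main results}

As in \cite{AL}, we write $x=(x^1,\ldots,x^d)\in\R^k$, with blocks $x^i\in\R^{k_i}$, and we identify measures with their densities. For $U\subset[d]=\{1,\ldots,d\}$ put $x^U=(x^i)_{i\in U}$ and $x^{-U}=(x^i)_{i\notin U}$. The target $\rho\propto e^{-\psi}$ is always a nondegenerate Gaussian. After a translation,
\[
\psi(x)=\tfrac12x^\top Ax,\qquad \rho=\cN(0,A^{-1}).
\]

Let $G$ be a graph on $[d]$. A \emph{clique} is a set of pairwise adjacent vertices. Let $\cP_G$ be the set of probability densities of the form
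\[
\mu(x)=\prod_{C\text{ clique of }G}f_C(x^C),
\]
with $f_C$ measurable and strictly positive, and let
\[
\OPT_G(\rho)=\inf_{\mu\in\cP_G}H(\mu\,\|\,\rho).
\]
A CAVI step selects a clique $C$ and optimizes $f_C$ with the other factors held fixed. The result is \cite[Section 2.3]{Wie}
\begin{equation}\label{eq:update}
\mu_{n+1}(x)\propto\mu_n(x^{-C}\mid x^C)\exp\bigg(-\int\big[\psi(x^C,y)+\log\mu_n(y\mid x^C)\big]\,\mu_n(dy\mid x^C)\bigg).
\end{equation}
If $G$ has no edges, this is the one-block update of \cite{AL}. Call $\mu_0\in\cP_G$ \emph{admissible} if it is Gaussian, or if it is a product measure with $H(\mu_0\,\|\,\rho)<\infty$. Define
\[
\CAVI_G(\rho)=\inf H(\mu_n\,\|\,\rho),
\]
where the infimum is over all admissible $\mu_0$, all sequences of cliques, and all $n\ge0$. A lower bound on this quantity covers cyclic, random and greedy scans, with any number of restarts.

The graph $G$ is \emph{chordal} if it has no induced cycle of length at least four. A \emph{cut} of a graph is a set of vertices whose removal leaves at least two components, and a cut is \emph{minimal} if no proper subset is a cut. In particular, the only minimal cut of a disconnected graph is the empty set. With $G[U]$ denoting the induced subgraph, set
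\[
m(G)=\max_{U\subset[d]}\#\{\text{minimal cuts of }G[U]\}.
\]

\begin{theorem}\label{thm:main}
Let $G$ be a graph which is not complete. There is a constant $C_G<\infty$ such that the following hold.
\begin{enumerate}[(1)]
\item If $G$ is not chordal, then for each integer $N\ge2$ there is a Gaussian $\rho_N$, with scalar blocks and condition number $N^2$, such that
\[
\OPT_G(\rho_N)\le C_G,\qquad \CAVI_G(\rho_N)\ge\log N-C_G.
\]
\item If $G$ is chordal, then for all block dimensions and every Gaussian $\rho$,
\[
\CAVI_G(\rho)\le m(G)\,\OPT_G(\rho).
\]
\item If $G$ is chordal, then there are block dimensions and, for each integer $N\ge2$, a Gaussian $\rho_N$ such that
\[
\OPT_G(\rho_N)\le\log N+C_G,\qquad \CAVI_G(\rho_N)\ge m(G)\log N-C_G.
\]
If $G$ is a tree, the blocks can be taken scalar.
\end{enumerate}
In particular, the supremum of $\CAVI_G(\rho)/\OPT_G(\rho)$ over all block dimensions and all Gaussian $\rho$ with $\OPT_G(\rho)>0$ is $m(G)$ if $G$ is chordal, and is infinite otherwise.
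\end{theorem}

A graph with no edges has $m(G)=1$, in agreement with \cite{AL}. For a tree, $m(G)$ is the number of vertices that are not leaves. Thus the ratio is $1$ for a star and $d-2$ for a path, where $\cP_G$ is the family of Markov chains. For Markov chains of order $p\le d-2$ it is $d-p-1$.

\begin{remark}
We show in Lemma \ref{lem:iterates} that $\CAVI_G(\rho)$ is the error of the best Gaussian member of $\cP_G$. Hence parts (1) and (3) apply to any algorithm whose output is a Gaussian in $\cP_G$. Part (2) is proved by constructing a good initialization, and it makes no claim about a run started elsewhere. Likewise, we make no claim about initializations that are not admissible. We do not know the worst-case ratio for general chordal graphs if all blocks are required to be scalar.
\end{remark}

\subsection{A linear regression example}\label{se:regression}

The targets behind Theorem \ref{thm:main}(1) are elementary. Let $G$ be the cycle $1,2,\ldots,d,1$ with $d\ge4$ and scalar blocks. Say that $t\in\R^d$ \emph{zigzags} if the cyclic increments $\delta_i=t_{i+1}-t_i$, where $t_{d+1}=t_1$, are nonzero, with at least two of each sign. Let $P$ be the orthogonal projection onto the plane
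\[
V=\{(a+bt_i)_{i\in[d]}:a,b\in\R\},
\]
and define
\begin{equation}\label{eq:regression}
\rho_{t,N}(x)=\frac{1}{(2\pi)^{d/2}N^2}\exp\Big(-\frac{|Px|^2}{2N^2}-\frac{|x-Px|^2}{2}\Big).
\end{equation}
This is the law of the responses $x^i=a+bt_i+\varepsilon_i$ in a regression with design points $t_i$, standard Gaussian noise, and a diffuse Gaussian prior on $(a,b)$. Its condition number is $N^2$.

For $s=p+q\sqrt2$ with $p,q\in\Q$, write $\bar s=p-q\sqrt2$ for the conjugate.

\begin{theorem}\label{thm:cycle}
Let $G$ be the cycle of length $d\ge4$, and suppose that $t$ zigzags.
\begin{enumerate}[(1)]
\item There is $C_t<\infty$ such that $\CAVI_G(\rho_{t,N})\ge\log N-C_t$ for all $N$.
\item If $t\in\Q(\sqrt2)^d$ and $\bar t_1<\cdots<\bar t_d$, then $\sup_N\OPT_G(\rho_{t,N})<\infty$.
\item If $d=4$ and $t=(\frac12,-2,3,-\frac13)$, then $\OPT_G(\rho_{t,N})\to\infty$ as $N\to\infty$.
\end{enumerate}
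\end{theorem}

The pairs $(s,\bar s)$ are dense in $\R^2$, so the designs in (2) are dense among the zigzagging ones. In particular they accumulate at the design in (3). Whether the optimal error stays bounded therefore depends on the arithmetic of the design points.

\subsection{Why Gaussian approximations lose}

To approximate $\rho_{t,N}$ with bounded error, one must hold $x$ near a large piece of $V$ using only interactions between neighbors. Up to scaling, the only quadratic form on the cycle with $V$ in its kernel is
\[
\sum_{i=1}^d\frac{(x^{i+1}-x^i)^2}{t_{i+1}-t_i},
\]
and it is indefinite when $t$ zigzags. Conjugation, however, preserves linear relations over $\Q(\sqrt2)$ while changing the order of the $t_i$. If each $x^i$ lies in $\Z[\sqrt2]$, we can use the corresponding form in $\bar x^i$ and $\bar t_i$, which is nonnegative. Confining each coordinate to a neighborhood of a suitable discrete subset of $\Z[\sqrt2]$ costs only a bounded amount of entropy.

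On a chordal graph the mechanism is different. Suppose that the target makes the two ends of a path nearly equal, while the inner vertices know their common value only up to an error of size $N$. A Gaussian chain must transmit the value accurately, and pays $\log N$ at each inner vertex. A general chain can pay $\log N$ once, to put the value on a grid of mesh $N$, after which each inner vertex recovers it by rounding. For other chordal graphs, minimal cuts play the role of inner vertices. For the matching upper bound we assign a cost to each separator, and we partition the separators into at most $m(G)$ classes, each of total cost at most $\OPT_G(\rho)$.

\subsection{Related Literature}

Convergence results for CAVI over product measures include, besides \cite{AL}, those of Bhattacharya, Pati and Yang \cite{BPY}, Lavenant and Zanella \cite{LZ}, and Caprio, Corenflos and Power \cite{CCP}. The update \eqref{eq:update} is due to Wiegerinck \cite{Wie}, following Saul and Jordan \cite{SJ}. On finite state spaces, \cite{Wie} shows that one sweep recovers the target if the graph is chordal and the target itself factorizes over it. Our question concerns targets outside the family.

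The closest work is that of Sheng, Wu, Zhu, Chewi and Pooladian \cite{SWZCP}, who treat star graphs. They prove that the minimizer is unique for strongly log-concave targets and Gaussian for Gaussian targets, and they leave other graphs for future work. Their Gaussian result gives Theorem \ref{thm:main}(2) for stars. Their method of conditioning on the root is used in Lemma \ref{lem:super} and in the first case of Proposition \ref{pr:gaussian upper}.

Minimizing over the Gaussian members of $\cP_G$ is formally the same as maximum likelihood estimation in a covariance graph model, which can be multimodal; see Drton and Richardson \cite{DR04,DR08}. Our lower bounds apply to the global optimum of that problem. If the two arguments of $H$ are exchanged, one obtains covariance selection, whose solution is Gaussian on every graph \cite{SK}.

Several ingredients come from other subjects. Quantization is known to outperform linear strategies in Witsenhausen's control problem \cite{Wit}, by an unbounded factor \cite{MS}. We spread a variable over a cut by the additive secret sharing scheme of Benaloh and Leichter \cite{BL}. The discrete subset of $\Z[\sqrt2]$ is a piece of a model set, or quasicrystal, in the sense of Meyer \cite{Mey}. Semidefinite forms of corank two on a cycle appear in \cite{AHMR}. Finally, the contrast between parts (2) and (3) of Theorem \ref{thm:cycle} resembles a result of Etkin and Ordentlich \cite{EO} on Gaussian interference channels with rational and algebraic coefficients.

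\subsection*{Outline of the paper}
Section \ref{se:graphs} contains the graph theory. Section \ref{se:cavi} reduces CAVI to a problem about matrices and prepares the tools for the examples. In Section \ref{se:nonchordal} we prove Theorem \ref{thm:cycle}(1,2) and deduce Theorem \ref{thm:main}(1). Section \ref{se:chordal} proves Theorem \ref{thm:main}(2,3). The rational design is treated in Appendix \ref{se:rational}.

\section{Separators in chordal graphs}\label{se:graphs}

For a set $E$ of vertices, let $\partial E$ be the set of vertices outside $E$ with a neighbor in $E$. A component $E$ of $G-S$ is a \emph{full component of $S$} if $\partial E=S$. We call $S$ a \emph{separator} if it has at least two full components, and we write $\Sep(G)$ for the set of separators. (These are the minimal vertex separators of the graph theory literature, with the empty set allowed.) Two sets of vertices are \emph{detached} if they are disjoint and no edge joins them. A vertex is \emph{simplicial} if its neighbors form a clique.

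We use two elementary observations throughout. First, a cut $S$ is minimal if and only if every component of $G-S$ is full. Indeed, $\partial E\subset S$ is a cut for each component $E$; and if all components are full, then restoring any nonempty part of $S$ connects the graph. Second, a simplicial vertex belongs to no separator, because each vertex of a separator has two non-adjacent neighbors.

\subsection{Known results}

\begin{theorem}[\cite{Dir,BP}]\label{thm:chordal facts}
Let $G$ be chordal.
\begin{enumerate}[(1)]
\item Every separator is a clique.
\item If $G$ is not complete, it has two non-adjacent simplicial vertices.
\item If $G$ is connected, its maximal cliques are the nodes of a tree in which the intersection of any two adjacent nodes is a separator.
\end{enumerate}
\end{theorem}

\begin{theorem}[Strong perfect graph theorem \cite{CRST}]\label{thm:spgt}
If neither a graph nor its complement has an induced cycle of odd length at least five, then its chromatic number equals the size of its largest clique.
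\end{theorem}

\subsection{Conflicting separators}

For the rest of this section $G$ is chordal. Let $D(S)$ be the union of the full components of a separator $S$. For separators $S$ and $T$, say that
\begin{itemize}
\item $S$ \emph{sees} $T$ if $T\cap D(S)\ne\emptyset$;
\item $S$ and $T$ \emph{conflict} if each sees the other;
\item $S\prec T$ if $D(S)$ is contained in a single full component of $T$.
\end{itemize}
The relation $\prec$ is a strict partial order. If $S\prec T$, then $S$ does not see $T$, so comparable separators do not conflict.

\begin{lemma}\label{lem:trichotomy}
Let $S\ne T$ be separators, and suppose that $S$ does not see $T$. If $T$ sees $S$, then $S\prec T$. Otherwise $D(S)$ and $D(T)$ are detached.
\end{lemma}
\begin{proof}
If $S\subset T$, then the component of $G-S$ containing $T\setminus S$ is full, because $T$ is a clique. Then $S$ would see $T$. Hence $S\setminus T\neq\emptyset$. The set $D(S)\cup(S\setminus T)$ is therefore connected, and it avoids $T$, so it lies in one component $E$ of $G-T$. Since $E\supset S\setminus T$, this component is full exactly when $T$ sees $S$. Both claims follow.
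\end{proof}

\begin{lemma}\label{lem:clique}
Any family of pairwise conflicting separators has at most $m(G)$ members.
\end{lemma}
\begin{proof}
Let $S_1,\ldots,S_r$ be such a family. Choose a smallest $U$ for which these sets are pairwise conflicting separators of $G[U]$, and work in $G[U]$. We show that each $S_j$ is a minimal cut.

Suppose instead that, say, $G[U]-S_1$ has a component $E$ which is not full. For $j\ne1$, the clique $S_j\setminus S_1$ lies in a full component of $S_1$. Thus $E$ avoids every $S_j$. Note that $\partial E\subset S_1$ is a clique.

Let $F$ be a full component of some $S_j$. We claim that $F\setminus E$ is a full component of $S_j$ in $G[U\setminus E]$. This is clear if $F\cap E=\emptyset$. Otherwise $j\ne1$ and $E\subset F$. We cannot have $E=F$, since then $S_j=\partial E\subset S_1$, whereas $S_1$ sees $S_j$. So $F$ contains a vertex $s\in\partial E$. As $\partial E$ is a clique, paths through $E$ can be shortened to avoid $E$, and $F\setminus E$ is connected. For the same reason, each vertex of $S_j$ adjacent to $E$ is adjacent to $s$. This proves the claim.

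It follows that $S_1,\ldots,S_r$ are pairwise conflicting separators of $G[U\setminus E]$, contrary to the choice of $U$.
\end{proof}

\begin{proposition}\label{pr:coloring}
The set $\Sep(G)$ can be partitioned into at most $m(G)$ classes, none of which contains a conflicting pair.
\end{proposition}
\begin{proof}
Let $\Gamma$ be the graph on $\Sep(G)$ whose edges are the conflicting pairs. By Lemma \ref{lem:clique}, it suffices to check the hypothesis of Theorem \ref{thm:spgt} for $\Gamma$. Lemma \ref{lem:trichotomy} gives two properties.
\begin{enumerate}[(a)]
\item If $S\ne T$ are non-adjacent in $\Gamma$ and have a common neighbor $S'$, then they are comparable. Indeed, the clique $S'$ meets both $D(S)$ and $D(T)$, so these sets are not detached.
\item If $S\prec T$, and $S'$ is adjacent to $S$ but not to $T$, then $S'\prec T$. Indeed, $S'$ meets $D(S)\subset D(T)$, so $T$ sees $S'$, and therefore $S'$ does not see $T$.
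\end{enumerate}

Suppose that $(S_i)_{i\in\Z/n\Z}$ is an induced cycle in the complement of $\Gamma$, with $n\ge5$ odd. Then $S_{i+3}$ is a common neighbor in $\Gamma$ of $S_i$ and $S_{i+1}$, which are thus comparable by (a). As $n$ is odd, the directions of these comparisons cannot alternate. By transitivity some $S_i$ and $S_{i+2}$ are comparable, although they conflict. This contradiction also excludes an induced $5$-cycle in $\Gamma$, since the $5$-cycle is its own complement.

Now suppose that $(S_i)_{i\in\Z/n\Z}$ is an induced cycle in $\Gamma$ with $n\ge7$. The non-neighbors of $S_i$ on the cycle form a path. By (b), either all of them precede $S_i$ or none does. Call $S_i$ \emph{high} in the first case. By (a), at least one of $S_i,S_{i+2}$ is high for each $i$, so there are at least $n/2>3$ high vertices. Two of them are non-adjacent, and then each precedes the other, which is impossible.
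\end{proof}

\section{The CAVI algorithm}\label{se:cavi}

In this section $G$ is arbitrary. A symmetric matrix $K$ is \emph{$G$-sparse} if its block $K_{ij}$ vanishes whenever $i\ne j$ are non-adjacent. Let $\cN_G$ be the set of Gaussian members of $\cP_G$, that is, the Gaussians with $G$-sparse precision matrix.

\subsection{The iterates are no better than Gaussians}

The following extends the description of the iterates in the Gaussian example of \cite{AL}.

\begin{lemma}\label{lem:iterates}
From an admissible initialization the iterates \eqref{eq:update} are well defined, and
\[
\CAVI_G(\rho)=\inf_{\mu\in\cN_G}H(\mu\,\|\,\rho).
\]
\end{lemma}
\begin{proof}
The inequality $\le$ follows by taking $n=0$. For the converse we show by induction that
\begin{equation}\label{eq:form}
\mu_n=\gamma\otimes\bigotimes_{i\notin U}\mu_0^i,\qquad\text{for some }U\subset[d]\text{ and }\gamma\in\cN_{G[U]}.
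\end{equation}
For $n=0$ take $U=\emptyset$ or $U=[d]$. The marginals $\mu_0^i$ have finite second moments and entropies, since $H(\mu_0\,\|\,\rho)<\infty$.

Under \eqref{eq:form}, the conditional law $\mu_n(\cdot\mid x^C)$ has an affine mean $b(x^C)$, and its covariance and entropy do not depend on $x^C$. The integral in \eqref{eq:update} is therefore a constant plus $\psi(x^C,b(x^C))$, a strictly convex quadratic function. So $\mu_{n+1}$ is the product of a Gaussian on the blocks in $U\cup C$ and the remaining $\mu^i_0$. The precision of this Gaussian differs from that of $\gamma$, padded with zeros, only in blocks indexed by $C\times C$. This proves \eqref{eq:form}.

Finally, replace each $\mu_0^i$ in \eqref{eq:form} by the Gaussian with the same mean and covariance. This leaves $\int\psi\,d\mu_n$ unchanged, does not increase $\int\mu_n\log\mu_n$, and gives a member of $\cN_G$.
\end{proof}

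\begin{lemma}\label{lem:det}
For $\rho=\cN(0,A^{-1})$ on $\R^k$,
\[
\CAVI_G(\rho)\ge\inf\Big\{\tfrac12\log\det(A^{-1}K):K\text{ is $G$-sparse},\ K\succeq A\Big\}-\tfrac k2\log k.
\]
\end{lemma}
\begin{proof}
Let $\mu\in\cN_G$ have precision $K_0$, and put $\tau=\operatorname{tr}(AK_0^{-1})$ and $K=\tau K_0$. The eigenvalues of $AK^{-1}$ are positive and sum to one, so $K\succeq A$. Dropping the contribution of the mean,
\[
2H(\mu\,\|\,\rho)\ge\tau-k+\log\det(A^{-1}K_0)=\tau-k-k\log\tau+\log\det(A^{-1}K).
\]
The function $\tau-k-k\log\tau$ is smallest at $\tau=k$. Now apply Lemma \ref{lem:iterates}.
\end{proof}

\subsection{Two reductions}

The next two lemmas allow us to use factors that vanish, and to work on an induced subgraph.

\begin{lemma}\label{lem:zeros}
Let $\mu=\prod_Cf_C(x^C)$ be a probability density with bounded support, where the $C$ are cliques and the $f_C$ are bounded, measurable and nonnegative. Then $\OPT_G(\rho)\le H(\mu\,\|\,\rho)$.
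\end{lemma}
\begin{proof}
Choose $r$ with $\mu=0$ outside $\{|x|\le r\}$. For $\eta\in(0,1)$ let $\chi_\eta(y)$ equal $1$ for $|y|\le r$ and $\eta e^{-|y|^2}$ otherwise, and put
\[
g_\eta(x)=\prod_C\big(f_C(x^C)+\eta\big)\prod_{i=1}^d\chi_\eta(x^i).
\]
Then $g_\eta\to\mu$ pointwise as $\eta\to0$, and $g_\eta\le Me^{-|x|^2}$ for a constant $M$. By dominated convergence, the integrals of $g_\eta$, $g_\eta\psi$ and $g_\eta\log g_\eta$ converge to those of $\mu$, $\mu\psi$ and $\mu\log\mu$. The normalization of $g_\eta$ lies in $\cP_G$.
\end{proof}

\begin{lemma}\label{lem:induced}
Let $\rho$ be a Gaussian on the blocks in $U\subset[d]$, and let $\gamma$ be the standard Gaussian on the other blocks. Then
\[
\OPT_G(\rho\otimes\gamma)=\OPT_{G[U]}(\rho),\qquad\CAVI_G(\rho\otimes\gamma)=\CAVI_{G[U]}(\rho).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:iterates}, these are statements about infima over $\cP_G$ and $\cN_G$. For $\le$, use measures of the form $\mu\otimes\gamma$. For $\ge$, the chain rule gives
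\[
H(\mu\,\|\,\rho\otimes\gamma)\ge\int H\big(\mu(\cdot\mid x^{-U})\,\|\,\rho\big)\,\mu(dx).
\]
Almost every conditional law lies in $\cP_{G[U]}$ if $\mu\in\cP_G$, and in $\cN_{G[U]}$ if $\mu\in\cN_G$.
\end{proof}

\section{The non-chordal case}\label{se:nonchordal}

We work in the setting of Section \ref{se:regression}, with indices modulo $d$. The precision matrix of $\rho_{t,N}$ is $A=N^{-2}P+(I-P)$. We first bound the error of CAVI from below, and then construct a much better competitor.

\begin{proposition}\label{pr:cycle lower}
If $t$ zigzags, then $\CAVI_G(\rho_{t,N})\ge\log N-C_t$.
\end{proposition}
\begin{proof}
Let $K\succeq0$ be $G$-sparse, with $v^\top Kv=0$ for all $v\in V$. We claim that $K=0$. We have $K\mathbf1=Kt=0$. With $w_i=-K_{i,i+1}$, the first identity gives
\[
x^\top Kx=\sum_{i=1}^dw_i(x^{i+1}-x^i)^2,
\]
and the second says that $w_i\delta_i$ does not depend on $i$. If this common value is nonzero, then $w_i,w_j<0$ for some $i<j$, because $t$ zigzags. The indicator vector $x$ of $\{i+1,\ldots,j\}$ then has $x^\top Kx=w_i+w_j<0$, a contradiction. This proves the claim.

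By compactness and homogeneity, there is $c_t>0$ such that every $G$-sparse $K\succeq0$ admits a unit vector $v\in V$ with $v^\top Kv\ge c_t\|K\|$. If moreover $K\succeq A$, then $\|K\|\ge1$, and so
\[
v^\top Kv\ge c_tN^2\,v^\top Av.
\]
Thus all eigenvalues of $A^{-1}K$ are at least $1$, and the largest is at least $c_tN^2$. Lemma \ref{lem:det} gives the result.
\end{proof}

\begin{proposition}\label{pr:quasicrystal}
If $t\in\Q(\sqrt2)^d$ and $\bar t_1<\cdots<\bar t_d$, then $\sup_N\OPT_G(\rho_{t,N})<\infty$.
\end{proposition}
\begin{proof}
Multiplying $t$ by a positive integer does not change $V$, so assume $t_i\in\Z[\sqrt2]$.

\emph{The interaction.} For $y\in\R^d$ let
\[
Q(y)=\sum_{i=1}^{d-1}\frac{(y_{i+1}-y_i)^2}{\bar\delta_i}-\frac{(y_d-y_1)^2}{\bar\delta_1+\cdots+\bar\delta_{d-1}}.
\]
Each term involves one edge of the cycle. Since $\bar\delta_i>0$ for $i<d$, the Cauchy--Schwarz inequality gives $Q(y)\ge0$, with equality exactly when $(y_{i+1}-y_i)/\bar\delta_i$ is the same for all $i<d$. Conjugation is an automorphism of the field $\Q(\sqrt2)$. Hence, for $z\in\Z[\sqrt2]^d$,
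\begin{equation}\label{eq:galois}
Q(\bar z)\ge0,\qquad\text{with equality if and only if }z\in V.
\end{equation}

\emph{The support.} Let $M=3+3\max_i\max(|t_i|,|\bar t_i|)$ and $\epsilon=1/(2M)$, and define
\[
\Lambda=\{s\in\Z[\sqrt2]:|s|\le MN,\ |\bar s|\le M\},\qquad\Sigma=\Lambda^d\cap V.
\]
For distinct $s,s'\in\Lambda$, the product $(s-s')(\bar s-\bar s')$ is a nonzero integer, so $|s-s'|\ge\epsilon$. Thus $\Lambda$ is finite and the intervals $s+[0,\epsilon)$, $s\in\Lambda$, are disjoint.

The $N$ numbers $\lfloor n\sqrt2\rfloor+n\sqrt2$, $0\le n<N$, lie in $[0,3N]$, and their conjugates lie in $[-1,0]$. If $a$ and $b$ are among these numbers, then $(a+bt_i)_i\in\Sigma$. Distinct pairs $(a,b)$ give distinct points, so
\begin{equation}\label{eq:count}
\#\Sigma\ge N^2.
\end{equation}

\emph{The measure.} Define $g(u)=\bar s$ for $u\in s+[0,\epsilon)$ and $s\in\Lambda$, and let $g=0$ elsewhere. For $\beta>0$ consider the density
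\[
\nu_\beta(x)\propto\exp\big(-\beta Q(g(x^1),\ldots,g(x^d))\big)\prod_{i=1}^d\mathbf 1\{x^i\in\Lambda+[0,\epsilon)\}.
\]
It satisfies the hypotheses of Lemma \ref{lem:zeros}, and it is constant on each of the finitely many cubes $z+[0,\epsilon)^d$, $z\in\Lambda^d$. By \eqref{eq:galois}, as $\beta\to\infty$ it converges uniformly to the uniform density $\nu$ on $\Sigma+[0,\epsilon)^d$. Therefore $\OPT_G(\rho_{t,N})\le H(\nu\,\|\,\rho_{t,N})$.

By \eqref{eq:count}, $\nu\le\epsilon^{-d}N^{-2}$. On the support of $\nu$ we have $|x-Px|\le\sqrt d$ and $|Px|\le\sqrt d\,(M+1)N$. Comparing with \eqref{eq:regression}, we see that $\nu/\rho_{t,N}$ is bounded by a constant independent of $N$. The logarithm of this constant bounds $H(\nu\,\|\,\rho_{t,N})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}(1,2) and Theorem \ref{thm:main}(1)]
The first two parts of Theorem \ref{thm:cycle} are the two propositions above. On the cycle of length $d$, take
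\[
t_i=i+(-1)^i(1+\sqrt2),\qquad i=1,\ldots,d.
\]
For $i<d$ we have $\delta_i=1+2(-1)^{i+1}(1+\sqrt2)$, while $\delta_d\le1-d$. So all increments are nonzero, with $\delta_1,\delta_3>0$ and $\delta_2,\delta_d<0$. Also $\bar\delta_i\ge3-2\sqrt2>0$ for $i<d$. Both propositions apply, which proves Theorem \ref{thm:main}(1) for cycles.

Every non-chordal graph has an induced cycle of length at least four, and Lemma \ref{lem:induced} transfers the example. The eigenvalues of the precision matrix remain $1$ and $N^{-2}$.
\end{proof}

The ratio in Theorem \ref{thm:main} is well defined for these targets when $N$ is large. Indeed, $\CAVI_G(\rho_N)>0$ forces $A_{ij}\neq0$ for some non-adjacent $i,j$, and then $\OPT_G(\rho_N)>0$ by Lemma \ref{lem:super} below, applied to $\{i\}$ and $\{j\}$.

\section{The chordal case}\label{se:chordal}

For Theorem \ref{thm:main}(2) we compare both errors with the same explicit quantities. For disjoint sets $U_1,\ldots,U_p\subset[d]$ with union $W$, let
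\[
J(U_1,\ldots,U_p)=\frac12\sum_{j=1}^p\log\det A_{U_jU_j}-\frac12\log\det A_{WW}.
\]
If $Y$ is a centered Gaussian vector with \emph{covariance} $A$, this is the relative entropy of the law of $Y^W$ with respect to the product of the laws of the $Y^{U_j}$. It is thus nonnegative. By the data processing inequality, it does not increase if some of the $Y^{U_j}$ are discarded or replaced by linear functions of themselves. For a separator $S$, let $J_S$ be the value of $J$ on the full components of $S$.

\subsection{A lower bound on the optimum}

Write $\rho_U=\cN(0,(A_{UU})^{-1})$ and $e(U)=\OPT_{G[U]}(\rho_U)$, so that $e([d])=\OPT_G(\rho)$.

\begin{lemma}\label{lem:super}
For any graph $G$ and pairwise detached sets $U_1,\ldots,U_p\subset U$,
\[
e(U)\ge J(U_1,\ldots,U_p)+\sum_{j=1}^pe(U_j).
\]
\end{lemma}
\begin{proof}
Let $W=\bigcup_jU_j$, take $\mu\in\cP_{G[U]}$ with $H(\mu\,\|\,\rho_U)<\infty$, and condition on $x^{U\setminus W}$. The conditional law of $\rho_U$ is a translate of $\rho_W$. Almost surely, that of $\mu$ is a product of measures $\nu_j\in\cP_{G[U_j]}$ with finite second moments. Centering both conditional laws does not increase their relative entropy, and the families $\cP_{G[U_j]}$ are translation invariant. For centered $\nu_j$ the cross terms of $\psi$ have mean zero, and so
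\[
H\Big(\bigotimes_j\nu_j\,\Big\|\,\rho_W\Big)=J(U_1,\ldots,U_p)+\sum_jH(\nu_j\,\|\,\rho_{U_j}).
\]
The chain rule for relative entropy finishes the proof.
\end{proof}

\begin{proposition}\label{pr:opt lower}
If $G$ is chordal and $\mathcal S\subset\Sep(G)$ contains no conflicting pair, then
\[
\sum_{S\in\mathcal S}J_S\le\OPT_G(\rho).
\]
\end{proposition}
\begin{proof}
Let $\mathcal S(U)=\{S\in\mathcal S:D(S)\subset U\}$. We prove $e(U)\ge\sum_{S\in\mathcal S(U)}J_S$ by induction on $\#U$. This is trivial if $\mathcal S(U)$ is empty. Otherwise let $S_1,\ldots,S_r$ be the $\prec$-maximal elements of $\mathcal S(U)$. By Lemma \ref{lem:trichotomy}, the sets $D(S_a)$ are pairwise detached. Applying Lemma \ref{lem:super} twice,
\[
e(U)\ge\sum_{a=1}^re(D(S_a))\ge\sum_{a=1}^r\Big(J_{S_a}+\sum_{E\text{ full component of }S_a}e(E)\Big).
\]
Each such $E$ is smaller than $U$, and every non-maximal element of $\mathcal S(U)$ lies in one of the families $\mathcal S(E)$. The induction hypothesis gives the claim.
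\end{proof}

\subsection{A good Gaussian initialization}

\begin{proposition}\label{pr:gaussian upper}
If $G$ is chordal, there is a centered $\mu\in\cN_G$ with
\[
H(\mu\,\|\,\rho)\le\sum_{S\in\Sep(G)}J_S.
\]
\end{proposition}
\begin{proof}
We use induction on the number of non-adjacent pairs, for all targets at once. If $G$ is complete, take $\mu=\rho$. Otherwise let $S$ be a minimal cut. It is a clique, and the components $U_1,\ldots,U_p$ of $G-S$ are all full.

\emph{Case 1: every $U_j\cup S$ is a clique.} Give $x^S$ its law under $\rho$. Given $x^S$, let the $x^{U_j}$ be independent Gaussians, with the same conditional means as under $\rho$ and with precisions $A_{U_jU_j}$. The resulting measure lies in $\cN_G$, and its relative entropy is $J_S$ by the computation in Lemma \ref{lem:super}.

\emph{Case 2: $W=U_1\cup S$, say, is not a clique.} Let $G'$ be obtained from $G$ by making $W$ a clique, and let $G''=G[W]$. Both have fewer non-adjacent pairs than $G$. Both are chordal: in $G'$ the vertices of $U_1$ are simplicial, so they lie on no induced cycle of length at least four, and $G'-U_1=G-U_1$.

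Let $\mu'\in\cN_{G'}$ be given by the induction hypothesis for $G'$ and $\rho$. Under $\mu'$, the conditional law of $x^{-W}$ given $x^W$ depends only on $x^S$. Write $Bx^S$ for its mean. Define a Gaussian on the blocks in $W$ by
\[
\rho''(x^W)\propto\exp\big(-\psi(x^W,Bx^S)\big).
\]
For a centered Gaussian $\nu$ on these blocks, put $\mu_\nu(x)=\nu(x^W)\mu'(x^{-W}\mid x^S)$. Expanding $\psi$ gives
\[
H(\mu_\nu\,\|\,\rho)=H(\nu\,\|\,\rho'')+c,
\]
where $c$ does not depend on $\nu$. Choosing for $\nu$ the marginal of $\mu'$ shows that $c\le H(\mu'\,\|\,\rho)$.

Now let $\nu\in\cN_{G''}$ be given by the induction hypothesis for $G''$ and $\rho''$. The kernel $\mu'(x^{-W}\mid x^S)$ is a product of factors on cliques of $G-U_1$, including a normalization on the clique $S$. Hence $\mu_\nu\in\cN_G$, and
\begin{equation}\label{eq:split}
H(\mu_\nu\,\|\,\rho)\le\sum_{T\in\Sep(G')}J'_T+\sum_{T\in\Sep(G'')}J''_T,
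\end{equation}
where $J'$ refers to $(G',\rho)$ and $J''$ to $(G'',\rho'')$. We compare each sum with the costs in $G$.

Let $T\in\Sep(G')$. Then $T\cap U_1=\emptyset$, since the vertices of $U_1$ are simplicial in $G'$. Because $U_1$ is a full component of $S$ in $G$, the set $W\setminus T$ is already connected in $G$, and each vertex of $W\cap T$ already has a neighbor in it. So $T$ has the same full components in $G$ and in $G'$. Thus $T\in\Sep(G)$ and $J'_T=J_T$.

Let $T\in\Sep(G'')$. Then $T\cap U_1\ne\emptyset$, as otherwise $W\setminus T$ would be connected. The precision matrix of $\rho''$ is the covariance of the vector $\widetilde Y$ defined by
\[
\widetilde Y^{U_1}=Y^{U_1},\qquad\widetilde Y^S=Y^S+B^\top Y^{-W}.
\]
If $S\subset T$, the components of $G''-T$ lie in $U_1$ and are components of $G-T$. If $S\not\subset T$, the clique $S\setminus T$ lies in one component of $G''-T$. In $G-T$ this component absorbs $U_2,\ldots,U_p$, and the others are unchanged. In both cases, distinct full components $E$ of $T$ in $G''$ lie in distinct full components $\widehat E$ of $T$ in $G$, and $\widetilde Y^E$ is a linear function of $Y^{\widehat E}$. Thus $T\in\Sep(G)$, and $J''_T\le J_T$ by data processing.

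We have shown that $\Sep(G')$ and $\Sep(G'')$ are disjoint subsets of $\Sep(G)$, with costs no larger than in $G$. So \eqref{eq:split} gives the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
By Lemma \ref{lem:iterates} and Proposition \ref{pr:gaussian upper}, $\CAVI_G(\rho)\le\sum_{S\in\Sep(G)}J_S$. Split the sum into at most $m(G)$ parts using Proposition \ref{pr:coloring}, and bound each part by Proposition \ref{pr:opt lower}.
\end{proof}

\subsection{Sharpness of the ratio}

Suppose that $G$ is chordal and has exactly $m\ge2$ minimal cuts $S_1,\ldots,S_m$. Then $G$ is connected. Call a vertex a \emph{terminal} if it lies in none of the $S_j$.

Every component $E$ of $G-S_j$ contains a terminal. Indeed, $S_j$ is a clique, so by Theorem \ref{thm:chordal facts}(2) the graph $G[E\cup S_j]$, complete or not, has a simplicial vertex in $E$. This vertex is simplicial in $G$, and hence lies in no separator.

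Give each terminal $v$ a single coordinate $x^v$. Give every other vertex $i$ one coordinate $x^{i,j}$ for each $j$ with $i\in S_j$. When $G$ is a tree the $S_j$ are singletons, so all blocks are scalar. Fix a terminal $o$ and a vertex $i_j\in S_j$ for each $j$. Put
\[
u_j=\sum_{i\in S_j}x^{i,j},\qquad R=2m^2N^m,
\]
and call the coordinates $x^{i,j}$ with $i\ne i_j$ \emph{masks}. Let $b$ be their number. We define $\rho_N$ by declaring the following variables to be independent centered Gaussians:
\begin{equation}\label{eq:variables}
\begin{array}{c|c|c|c|c}
\text{variable}&x^o&x^v-x^o\ \ (v\ne o\text{ a terminal})&u_j-x^o\ \ (j\in[m])&\text{each mask}\\\hline
\text{standard deviation}&R&1&N&R
\end{array}
\end{equation}
The linear change of variables from $x$ to \eqref{eq:variables} has determinant $\pm1$.

\begin{proposition}\label{pr:quantize}
$\OPT_G(\rho_N)\le\log N+\frac k2\log(2\pi e)$.
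\end{proposition}
\begin{proof}
Say that a terminal $v$ \emph{holds} the value $x^v$, and that the clique $S_j$ holds the value $u_j$. Let $\Omega$ be the set of $x$ such that:
\begin{itemize}
\item all masks and all held values lie in $[0,R)$;
\item $x^v\in N\Z+[0,1)$ for every terminal $v$;
\item two values whose holders lie in a common clique belong to the same interval $[cN,(c+1)N)$, $c\in\Z$.
\end{itemize}
Each condition involves a single clique, and $\Omega$ is bounded. So Lemma \ref{lem:zeros} applies to the uniform density on $\Omega$.

Every holder lies in a maximal clique. Adjacent maximal cliques in the tree of Theorem \ref{thm:chordal facts}(3) intersect in a cut, so they share some $S_j$. The third condition therefore says that \emph{all} held values lie in one interval $[cN,(c+1)N)$. There are $R/N$ choices of $c$, and so $\Omega$ has volume $R^b\cdot(R/N)\cdot N^m$.

On $\Omega$, each variable in \eqref{eq:variables} is at most its standard deviation in absolute value. Hence $\rho_N\ge(2\pi e)^{-k/2}R^{-b-1}N^{-m}$ there, and the uniform density on $\Omega$ is at most $N(2\pi e)^{k/2}\rho_N$.
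\end{proof}

\begin{proposition}\label{pr:relay}
$\CAVI_G(\rho_N)\ge m\log N-\frac m2\log(4m)-\frac k2\log k$.
\end{proposition}
\begin{proof}
Let $A$ be the precision matrix of $\rho_N$, let $K\succeq A$ be $G$-sparse, and put $\mu=\cN(0,K^{-1})$. Let $\theta_1\ge\cdots\ge\theta_k\ge1$ be the eigenvalues of $A^{-1}K$. They are the min-max values of the ratio $\Var_{\rho_N}(w)/\Var_\mu(w)$ over linear functions $w$. By Lemma \ref{lem:det}, it suffices to show that $\prod_l\theta_l\ge(N^2/4m)^m$. We may therefore assume $\theta_1\le N^{2m}$.

Fix $j$, and choose a terminal $v$ in a component of $G-S_j$ that does not contain $o$. Under $\mu$, the variables $x^o$ and $x^v$ are independent given $x^{S_j}$. Thus
\[
\Var_\mu(x^o\mid x^{S_j})\le\Var_\mu(x^o-x^v)\le\Var_{\rho_N}(x^o-x^v)=1.
\]
The linear function $w_j=\mathbb E_\mu[x^o\mid x^{S_j}]-x^o$ consequently satisfies
\begin{equation}\label{eq:w}
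\Var_\mu(w_j)\le1,\qquad\Var_{\rho_N}(w_j)\le N^{2m}.
\end{equation}
Write $\mathbb E_\mu[x^o\mid x^{S_j}]=\sum_l\sum_{i\in S_l}\alpha_{i,l}x^{i,l}$, where $\alpha_{i,l}=0$ for $i\notin S_j$, and set $a_{jl}=\alpha_{i_l,l}$. In terms of the independent variables \eqref{eq:variables},
\[
w_j=\Big(\sum_la_{jl}-1\Big)x^o+\sum_la_{jl}(u_l-x^o)+\sum_l\sum_{i\in S_l\setminus\{i_l\}}(\alpha_{i,l}-a_{jl})x^{i,l}.
\]
By \eqref{eq:w}, the coefficients of $x^o$ and of the masks are at most $\eta=N^m/R=1/(2m^2)$ in absolute value. For $l\ne j$, minimality gives $S_l\not\subset S_j$, so $\alpha_{i,l}=0$ for some $i\in S_l$. Whether or not $i=i_l$, it follows that $|a_{jl}|\le\eta$. The coefficient of $x^o$ then gives $|a_{jj}-1|\le m\eta$.

The matrix $a=(a_{jl})$ thus satisfies $\|a-I\|\le m^2\eta=\frac12$. For $c\in\R^m$ and $w=\sum_jc_jw_j$, we obtain
\[
\Var_{\rho_N}(w)\ge N^2|a^\top c|^2\ge\tfrac14N^2|c|^2,\qquad\Var_\mu(w)\le\Big(\sum_j|c_j|\Big)^2\le m|c|^2.
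\]
So the ratio of variances is at least $N^2/4m$ on an $m$-dimensional space. By the min-max principle, $\theta_m\ge N^2/4m$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
If $m(G)\ge2$, apply Propositions \ref{pr:quantize} and \ref{pr:relay} to an induced subgraph with $m(G)$ minimal cuts, and then use Lemma \ref{lem:induced}. This subgraph is connected, so it is a tree if $G$ is.

If $m(G)=1$, use instead two non-adjacent vertices, with the precision matrix having unit diagonal and off-diagonal entry $\sqrt{1-N^{-2}}$. By Propositions \ref{pr:opt lower} and \ref{pr:gaussian upper}, both errors equal $J_\emptyset=\log N$.
\end{proof}

\appendix

\section{A rational design}\label{se:rational}

We prove Theorem \ref{thm:cycle}(3). The idea is that a factorized density which is large on a certain finite configuration near $V$ must also be large at a point far from $V$. Many such configurations are supplied by the following theorem, combined with the averaging argument of Varnavides \cite{Var}.

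\begin{theorem}[Furstenberg and Katznelson \cite{FK}]\label{thm:FK}
For each finite $O\subset\Z^2$ and $\delta>0$ there is $n$ such that every subset of $[n]^2$ with at least $\delta n^2$ points contains $a+jO$ for some $a\in\Z^2$ and some integer $j\ge1$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:cycle}(3)]
Let $e_i=(1,t_i)$. Then $e_1\perp e_2$ and $e_3\perp e_4$, and the angle between $e_1$ and $e_3$ is $\pi/4$. The reflections $\sigma_i$ across the lines $\R e_i$ are rational matrices and generate a group of order eight containing $-I$. After scaling, this group has an orbit $O\subset\Z^2\setminus\{0\}$, and $O=-O$. For $p\in\R^2$ set
\begin{align*}
\iota(p)&=\big(\langle e_1,p\rangle,\langle e_2,p\rangle,\langle e_3,p\rangle,\langle e_4,p\rangle\big)\in V,\\
\tau(p)&=\big(\langle e_1,p\rangle,-\langle e_2,p\rangle,-\langle e_3,p\rangle,\langle e_4,p\rangle\big).
\end{align*}
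On the edges $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{4,1\}$, the vector $\tau(p)$ agrees with $\iota(\sigma_1p)$, $\iota(-p)$, $\iota(\sigma_4p)$ and $\iota(p)$, respectively. A point of $V$ is determined by any two coordinates, so $\tau(p)\notin V$ for $p\ne0$. Moreover, $\sigma_1$, $-I$ and $\sigma_4$ permute $O$. Every $\mu\in\cP_G$ is a product of edge factors, and hence
\begin{equation}\label{eq:exchange}
\prod_{p\in O}\mu(x+r\tau(p))=\prod_{p\in O}\mu(x+r\iota(p)),\qquad x\in\R^4,\ r\in\R.
\end{equation}

Write $\rho=\rho_{t,N}$, and suppose that $\mu\in\cP_G$ has $H(\mu\,\|\,\rho)\le M$. We bound $N$ in terms of $M$. All constants below depend only on $M$, and $|E|$ denotes Lebesgue measure. Let
\[
B_L=\{x:|Px|\le LN,\ |x-Px|\le L\}.
\]
Then $|B_L|=\pi^2L^4N^2$, while $\rho(B_L)$ does not depend on $N$ and tends to $1$ as $L\to\infty$. By data processing, every Borel set $F$ satisfies
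\[
\mu(F)\log\frac1{\rho(F)}\le M+\log2.
\]
We can thus fix $L$ with $\mu(B_L)\ge\frac34$. The set $E=\{x\in B_L:\mu(x)\ge\rho(x)/4\}$ has $\mu(E)\ge\frac12$, and so $\rho(E)\ge e^{-2M}/4$ by the same inequality. In view of \eqref{eq:regression}, there is $c>0$ with
\[
|E|\ge cN^2,\qquad\mu\ge cN^{-2}\ \text{ on }E.
\]

Let $E_r=\{x:x+r\iota(O)\subset E\}$. Since $O=-O$ and $B_L$ is convex, $E_r\subset B_L$. Fix constants $L'$ and $\delta>0$ such that $B_L-\iota([0,N]^2)\subset B_{L'}$ and $|E|\ge2\delta|B_{L'}|$. Take $n$ from Theorem \ref{thm:FK}. As $O=-O$, the pair $(a,j)$ in that theorem lies in $[n]^2\times[n]$.

Let $0<s\le N/n$, and let $x$ be uniformly distributed in $B_{L'}$. Each point $x+s\iota(a)$, $a\in[n]^2$, lies in $E$ with probability at least $2\delta$. So with probability at least $\delta$, at least $\delta n^2$ of these points lie in $E$. In that event $x+s\iota(a)\in E_{js}$ for some $(a,j)\in[n]^2\times[n]$. A union bound gives
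\[
n^2\sum_{j=1}^n|E_{js}|\ge\delta|B_{L'}|.
\]
Integrating over $s$, we find a constant $c'>0$ such that $\int_0^N|E_r|\,dr\ge c'N^3$.

For $x\in E_r$, the identity \eqref{eq:exchange} shows that $\mu(x+r\tau(p))\ge cN^{-2}$ for some $p\in O$. Therefore
\[
cc'N\le\sum_{p\in O}\int_0^N\mu\big(B_L+r\tau(p)\big)\,dr\le\sum_{p\in O}\frac{2L}{|\tau(p)-P\tau(p)|}.
\]
The last step holds because a given point belongs to $B_L+r\tau(p)$ only for $r$ in an interval of length at most $2L/|\tau(p)-P\tau(p)|$. The right-hand side is finite and independent of $N$, so $N$ is bounded in terms of $M$.
\end{proof}

\end{document}
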